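\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{result}{Result}[section]
\newtheorem{lemma}[result]{Lemma}
\theoremstyle{definition}
\newtheorem{protocol}{Protocol}
\newtheorem{remark}[result]{Remark}
\newtheorem*{problem}{Problem}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{The Heisenberg Limit and Fractional Precision Laws\\ under Stochastic Parameter Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a parameter of a stochastically evolving Hamiltonian can be learned at the Heisenberg limit. The coefficients may be driven by any smooth nondegenerate diffusion on a closed manifold, and protocols may use arbitrary ancillas, error correction and feedback. Error $O(1/T)$ is attainable in time $T$ exactly when the parameter moves the affine hull of the coefficient values. For additive signals we find the optimal constant. When the criterion fails, we prove a lower bound $T^{-k/(k+2)}$, where $k\ge2$ is a geometric order of the signal. The standard quantum limit is not the only alternative, however: a field with two harmonics and a Brownian phase can be measured with error $O(T^{-3/5})$. For a rotating field whose phase is driven by a Wiener process through $\nu$ integrations, we prove that the optimal error is of exact order $T^{-(2\nu+1)/(2\nu+2)}$.
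\end{abstract}

\tableofcontents

\section{Introduction}

The fields and couplings of a quantum device wander while they are being measured. Koor and Rebentrost \cite{KR} model this by a \emph{stochastically evolving Hamiltonian} (SEH),
\[
H(t)=\sum_{i=1}^m\delta_i(t)H_i,\qquad d\bm\delta=\bm F\,dt+\bm G\,d\bm W,
\]
and seek the regimes in which Heisenberg-limited learning survives. For $\bm F=0$ and constant $\bm G$, they show that a particular protocol keeps Heisenberg scaling if the diffusion strength shrinks with the target error. Two questions remain. At a fixed noise strength, which stochastic differential equations (SDEs) allow the Heisenberg limit? What replaces it for the others?

For Lindblad noise both questions are settled. The Hamiltonian-not-in-Lindblad-span (HNLS) theorem gives error $1/T$ when a span condition holds, and the standard quantum limit $T^{-1/2}$ otherwise \cite{DCS,ZZPJ}. For noise with memory, span conditions are known to be sufficient. Their necessity for environments without recurrences was recently conjectured \cite{ST}.

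Nonlinear SDEs show why necessity is difficult. Suppose that a field has unknown strength and a diffusing direction. A classical observer of $\bm\delta(t)$ would learn the strength at once, so comparison with that observer gives no bound. A quantum protocol can track the direction and adapt to it, and it can accumulate phases that are nonlinear in the path. We bound all such strategies. We also show that nonlinear phases can beat the standard quantum limit.

\subsection{Setting and main results}

Let $H_1,\dots,H_m$ be distinct nonidentity Pauli strings on $n$ qubits. They need not commute or be local.

\begin{problem}
Let $M$ be a compact connected smooth manifold without boundary. The coefficients are
\begin{equation}\label{eq:model}
\bm\delta(t)=\varphi_\theta(X_t),\qquad
dX_t=V_0^\theta(X_t)\,dt+\sum_{j=1}^{\chi}V_j^\theta(X_t)\circ dW_j(t).
\end{equation}
The maps $\varphi_\theta:M\to\R^m$ and the vector fields $V_j^\theta$ are known smooth functions of $(\theta,x)$. The fields $V_1^\theta,\dots,V_\chi^\theta$ span every tangent space. The law of $X_0$ is fixed, and $X$ is not observed.

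\textbf{Goal.} Learn $\theta$, given that it lies in a compact interval $\cI$ with interior point $\theta_0$.
\end{problem}

This includes learning the initial value $\bm\delta_0(\theta)$ of an autonomous SEH that is confined to a smoothly varying closed manifold whose tangent spaces are spanned by the columns of $\bm G$. The map $\varphi_\theta$ need not be an embedding.

A \emph{protocol} lets the system evolve during $[0,T]$. It may apply any finite number of instantaneous, adaptively chosen quantum operations to the system and an ancilla of any finite dimension. We study
\[
\varepsilon(T)=\inf_{\text{protocols}}\ \sup_{\theta\in\cI}\big(\E_\theta(\hat\theta-\theta)^2\big)^{1/2}.
\]
Define the \emph{noise span}
\[
\cN_\theta=\operatorname{span}\{\varphi_\theta(x)-\varphi_\theta(y):x,y\in M\},\qquad \cN=\cN_{\theta_0}.
\]
A dot denotes $\partial_\theta$. The \emph{signal} is the function $\dot\varphi_{\theta_0}$. It has \emph{order at most $k$} if $\dot\varphi_{\theta_0}=A\varphi_{\theta_0}$ for a real scalar differential operator $A$ on $M$ with smooth coefficients, order at most $k$, and $A1=0$.

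\begin{enumerate}
\item \textbf{The Heisenberg criterion} (Result \ref{res:criterion}). Suppose that $\dim\cN_\theta$ is constant near $\theta_0$ and that $\cI$ is small. Then $\varepsilon(T)=O(1/T)$ if and only if the signal takes a value outside $\cN$. For additive signals, $T\varepsilon(T)\to\pi/\Delta$, where $\Delta$ is a distance from the signal to $\cN$.

\item \textbf{The loss when the criterion fails} (Result \ref{res:lower}). A signal of order at most $k$, with $k\ge2$, has $\varepsilon(T)\gtrsim T^{-k/(k+2)}$. Every analytic model that fails the criterion has finite order. The case $k=2$ is the standard quantum limit. It covers all parameters that enter only through the drift and diffusion of $X$. It also covers every signal when $\bm\delta$ diffuses on a sphere in $\R^m$.

\item \textbf{No dichotomy} (Result \ref{res:harmonics}). For the amplitude of a field with $J$ harmonics and a Brownian phase,
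\[
T^{-J/(J+1)}\lesssim\varepsilon(T)\lesssim T^{-(J+1)/(J+3)}.
\]
For $J\ge2$, the optimal error is polynomially separated from both usual limits.

\item \textbf{Exact fractional laws} (Result \ref{res:ladder}). For the amplitude of a rotating field with an Ornstein--Uhlenbeck frequency, $\varepsilon(T)\asymp T^{-3/4}$. Smoother frequency noise gives $T^{-5/6}$, $T^{-7/8}$, and so on.
\end{enumerate}
The last two results address AC sensing under stochastic evolution, which is posed as an open direction in \cite{KR}.

\subsection{Discussion and outlook}

As in the HNLS theorem, controls and ancillas are ideal. This makes the lower bounds broadly applicable, but the protocols need fast control. We leave three questions open.
\begin{enumerate}
\item \textbf{Exact exponents for nondegenerate noise.} The bounds of Result \ref{res:harmonics} meet only at $J=1$. They show that the worst-case gap from the Heisenberg exponent is of order $1/k$, but do not determine it.
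\item \textbf{Degenerate noise.} Nondegeneracy cannot simply be dropped from the criterion. If $X_t=X_0+t$, then $H(t)=(\theta+\cos X_t)\sigma_z$ permits error $O(1/T)$.
\item \textbf{System size.} Our constants depend on the model. We have not optimized their growth with $m$.
\end{enumerate}

\section{Reshaping and Readout of Stochastically Evolving Hamiltonians}

Our protocols use two standard tools. The first is a form of Hamiltonian reshaping \cite{HTFS,KR}, or dynamical decoupling.

\begin{lemma}\label{lem:reshape}
Let $\Lambda_t$ be a piecewise continuous family of unital completely positive maps from system operators to ancilla operators. A protocol can simulate the ancilla Hamiltonian $\Lambda_t(H(t))$ on $[0,T]$ to arbitrary accuracy, uniformly in $\theta$. In particular, it can simulate $A_0(t)+\sum_i\delta_i(t)A_i(t)$ for piecewise continuous Hermitian $A_i(t)$ with $\sum_{i\ge1}\|A_i(t)\|\le1$.
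\end{lemma}

\begin{proof}
Approximate $\Lambda_t$ by a piecewise constant family. On each piece write $\Lambda(O)=S^\dagger(O\otimes I)S$ with $S$ an isometry. Encode by $S$, apply the reflection $2SS^\dagger-I$ at short regular intervals, and decode. The averaged Hamiltonian preserves the range of $S$ and acts there as $\Lambda(H(t))$. The product formula converges uniformly over bounded equicontinuous sets of coefficient paths. Such sets carry probability arbitrarily close to one, uniformly in $\theta$.

For the last claim take $\Lambda(O)=2^{-n}(\tr(O)I+\sum_i\tr(H_iO)A_i)$. Its Choi matrix is $2^{-n}(I+\sum_iH_i^{\mathsf T}\otimes A_i)\ge0$. The term $A_0$ is a known control.
\end{proof}

We always clip estimates to $\cI$. The loss is then bounded, so we may treat these simulations as exact. We may also use bounded, piecewise strongly continuous couplings on a separable ancilla, because the Dyson series of their finite-dimensional compressions converge strongly.

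The second tool is the continuous version of the sine state \cite{BDM}. A \emph{pointer} has position $q\in[-1,1]$ and initial wave function $w(q)=\cos(\pi q/2)$. We read it by measuring $\ii\partial_q$ on $L^2(\R)$.

\begin{lemma}\label{lem:pointer}
Suppose that the final state is $w(q)e^{-\ii qa}\xi(q)$, where $a\in\R$ and $\xi$ is a $C^1$ family of unit vectors. Then the reading $Y$ satisfies
\[
\E(Y-a)^2=\frac{\pi^2}4+\int_{-1}^1w(q)^2\|\xi'(q)\|^2\,dq.
\]
\end{lemma}

\begin{proof}
The left side equals $\int\|(w\xi)'\|^2$. The cross term vanishes because $\operatorname{Re}\langle\xi|\xi'\rangle=0$.
\end{proof}

We apply this lemma conditionally on the noise path and on earlier measurement outcomes.

\begin{remark}
The closest earlier results are the following.
\begin{enumerate}
\item Decoupling, Zeno dynamics and error correction restore Heisenberg scaling for additive signals under span conditions \cite{SSD,MCLZ,ST}. The conditions in \cite{ZLJT,GK} are also necessary within the protection schemes studied there. Our converse covers all protocols. It proves the analogue, for diffusive classical environments, of the conjecture in \cite{ST}, which is stated for Hamiltonian environments.
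\item The bounds of \cite{KAD} apply to general correlated noise in discrete time. They are not tight in general, and their continuous-time extension is left open there. The bounds of \cite{RPV} concern collective dephasing and open-loop control.
\item Fractional exponents are known in the number of probes \cite{CHP} and in the photon flux for phase tracking \cite{BHW}. Ours concern the duration of one experiment on a fixed system with a constant unknown parameter.
\item Coherent nonlinear processing of AC signals is used in \cite{KVC} for spectroscopy of fixed waveforms. Protocol \ref{pro:stark} uses the familiar Stark, or geometric, phase of a driven oscillator \cite{SM}.
\end{enumerate}
\end{remark}

\section{Precision Bounds under Stochastic Evolution}

Throughout, $T$ is large. Implicit constants may depend on the model and on $\cI$. They never depend on $T$, the protocol or the ancilla dimension.

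\begin{result}\label{res:lower}
Suppose that $\dot\varphi_{\theta_0}(x)\in\cN$ for every $x\in M$.
\begin{enumerate}
\item[(a)] $T\varepsilon(T)\to\infty$.
\item[(b)] If the signal has order at most $k$, with $k\ge2$, then $\varepsilon(T)\gtrsim T^{-k/(k+2)}$.
\item[(c)] If $M$ and $\varphi_{\theta_0}$ are real analytic, then the signal has finite order.
\end{enumerate}
\end{result}

The proof evolves the final observable backward in time, as a function of the hidden point $x$. The total squared sensitivity of this function to $x$ is at most one, for every $T$. A signal in the noise span can be expressed through that sensitivity.

\subsection{Backward evolution}

Fix a protocol and an event determined by its output. Purify the protocol, defer its measurements, and pass to the frame of the controls. The state $\psi_t=U_t\psi_0$ then evolves under $H_t(X_t)$, where
\[
H_t(x)=\sum_i\varphi_i(x)\tilde H_i(t),\qquad\|\tilde H_i(t)\|\le1.
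\]
The $\tilde H_i(t)$ are deterministic and piecewise constant, and we set them to zero after time $T$. The event has probability $p(\theta)=\E\bra{\psi_T}E\ket{\psi_T}$ for some $0\le E\le I$. We suppress $\theta$ where possible.

Let $L=V_0+\frac12\sum_{j\ge1}V_j^2$. For a smooth function $F$ on $M$ with Hermitian operator values, define
\begin{align*}
\langle F\rangle_t&=\E\bra{\psi_t}F(X_t)\ket{\psi_t},&
\|F\|_t^2&=\E\|F(X_t)\psi_t\|^2,\\
\cK_tF&=LF+\ii[H_t,F],&
(\cP_{s,t}F)(x)&=\E[U_{t,s}^\dagger F(X_t)U_{t,s}\mid X_s=x],
\end{align*}
where $U_{t,s}=U_tU_s^\dagger$. Thus $\partial_s\cP_{s,t}=-\cK_s\cP_{s,t}$ and $\partial_t\cP_{s,t}=\cP_{s,t}\cK_t$. Put $E_t=\cP_{t,T}E$ for $t\le T$, and $E_t=E$ afterwards. From now on $j$ ranges over $1,\dots,\chi$, and $V_\alpha=V_{j_1}\cdots V_{j_b}$ for a word $\alpha=(j_1,\dots,j_b)$.

It\^o's formula gives
\[
d\big(U_t^\dagger F_t(X_t)\psi_t\big)=U_t^\dagger\Big((\partial_t+\cK_t)F_t\,dt+\sum_jV_jF_t\,dW_j\Big)(X_t)\,\psi_t.
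\]
Taking expectations, and using the It\^o isometry, we obtain
\begin{align}
\frac d{dt}\langle F_t\rangle_t&=\langle(\partial_t+\cK_t)F_t\rangle_t,\label{eq:ito}\\
\|F\|_t^2&=\|\cP_{s,t}F\|_s^2+\sum_j\int_s^t\|V_j\cP_{r,t}F\|_r^2\,dr.\label{eq:energy}
\end{align}
In particular, $\sum_j\int_0^\infty\|V_jE_t\|_t^2\,dt\le1$.

We also need regularity that is uniform over protocols. For every integer $l\ge0$ and $0<t-s\le1$,
\begin{equation}\label{eq:reg}
\|\cP_{s,t}\|_{C^l\to C^l}\lesssim1,\qquad
\|\cP_{s,t}\|_{C^l\to C^{l+1}}\lesssim(t-s)^{-1/2},\qquad
\|E_t\|_{C^l}+\|\partial_tE_t\|_{C^l}\lesssim1.
\end{equation}
To see this, insert the heat semigroup bounds of Appendix \ref{app} into
\[
\cP_{s,t}F=e^{(t-s)L}F+\int_s^te^{(r-s)L}\,\ii[H_r,\cP_{r,t}F]\,dr.
\]
Gr\"onwall's inequality gives the first bound, and the second follows from it. For the third, start from $\|E_t\|_{C^0}\le1$ and apply the second bound on successive unit intervals.

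Apply \eqref{eq:ito} to $E_t^\theta$ under a nearby parameter $\theta'$, divide by $\theta'-\theta$, and let $\theta'\to\theta$. This gives
\begin{equation}\label{eq:derivative}
p'(\theta)=\int_0^T\big\langle\dot LE_t+\ii[\dot H_t,E_t]\big\rangle_t\,dt.
\end{equation}

Now suppose that $\dot\varphi_{\theta_0}=A\varphi_{\theta_0}$, where $A$ is a continuous real linear operator on $C^\infty(M)$ with $A1=0$. We do not yet require $A$ to be differential. Define
\[
B_iF=A(\varphi_iF)-\varphi_iAF-(A\varphi_i)F,
\]
so that $B_i1=0$. Then
\[
(\partial_t+\cK_t)AE_t=[L,A]E_t-\ii[AH_t,E_t]-\sum_i\ii[\tilde H_i,B_iE_t].
\]
Integrate this using \eqref{eq:ito}. The boundary terms are bounded by \eqref{eq:reg}, and $\dot H_t=AH_t+O(|\theta-\theta_0|)$. Hence
\begin{equation}\label{eq:signal}
|p'(\theta)|\lesssim1+T|\theta-\theta_0|+\int_0^T\Big(\big|\langle(\dot L+[L,A])E_t\rangle_t\big|+\sum_i\|B_iE_t\|_t\Big)dt.
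\end{equation}
Here we used $|\langle[\tilde H_i,F]\rangle_t|\le2\|F\|_t$, which holds because $F$ is Hermitian.

Finally, the usual two-point argument gives
\begin{equation}\label{eq:twopoint}
|p(\theta_0+u)-p(\theta_0)|\le\tfrac12\ \text{ for all protocols and events}\quad\Longrightarrow\quad\varepsilon(T)\ge u/4.
\end{equation}
Indeed, consider the event $\{\hat\theta>\theta_0+u/2\}$. At one of the two parameters the error is at least $u/2$ with probability at least $1/4$.

\subsection{Proof of the bounds}

\begin{proof}[Proof of Result \ref{res:lower}]
(a) Choose points $y_0,\dots,y_d$ such that the vectors $\varphi_{\theta_0}(y_l)-\varphi_{\theta_0}(y_0)$, $l\ge1$, form a basis of $\cN$. Let $c_l(x)$ be the coordinates of the signal in this basis, and set
\[
AF(x)=\sum_lc_l(x)\big(F(y_l)-F(y_0)\big).
\]
The operators $\dot L$, $[L,A]$ and $B_i$ annihilate constants and are bounded from $C^2$ to $C^0$. Since $M$ is connected, the integrand in \eqref{eq:signal} is therefore at most $C\sum_j\E\|g_{j,t}\|_{C^1}$, where
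\[
g_{j,t}(y)=(V_jE_t)(y)\,\psi_t.
\]
By \eqref{eq:reg}, on every noise path we have $\|g_{j,t}\|_{C^2}\le C$ and $\|g_{j,t+h}-g_{j,t}\|_{C^0}\le Ch$. Given the past up to time $t$, the point $X_{t+h}$ has a density bounded below by some $c_h>0$, with respect to normalized volume. Thus
\[
\|V_jE_{t+h}\|_{t+h}\ge\E\big(\|g_{j,t}(X_{t+h})\|-Ch\big)_+\ge c_h\big(\E\|g_{j,t}\|_{L^1}-Ch\big).
\]
For every $\eta>0$ we have the interpolation inequality $\|g\|_{C^1}\le\eta\|g\|_{C^2}+C_\eta\|g\|_{L^1}$. Together with \eqref{eq:energy} and Cauchy--Schwarz, it gives
\[
\int_0^T\E\|g_{j,t}\|_{C^1}\,dt\le C\eta T+C_\eta\big(ChT+c_h^{-1}\sqrt T\big).
\]
Choose first $\eta$ and then $h$ small. We conclude that
\begin{equation}\label{eq:littleo}
|p'(\theta)|\le o(T)+CT|\theta-\theta_0|,
\end{equation}
uniformly over protocols and events. So \eqref{eq:twopoint} applies with $u=R/T$ for every fixed $R$, once $T$ is large.

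(b) Take $A$ differential of order at most $k$. Then $B_i$ has order at most $k-1$, and $\dot L+[L,A]$ has order at most $k+1$. Both annihilate constants. Since the $V_j$ span the tangent spaces, we can write
\[
B_i=\sum_{1\le|\alpha|\le k-1}c_{i\alpha}V_\alpha,\qquad
\dot L+[L,A]=\sum_{1\le|\alpha|\le k-1}D_\alpha V_\alpha,
\]
with smooth functions $c_{i\alpha}$ and operators $D_\alpha$ of order at most two. Times $t\le1$ contribute $O(1)$ to \eqref{eq:signal}. For later times, Lemma \ref{lem:two} below bounds the integrand by $C\sum_\alpha\|V_\alpha E_t\|_t$. Lemma \ref{lem:higher} and Cauchy--Schwarz then give
\[
|p'(\theta)|\lesssim\big(T\cdot T^{(k-2)/(k+2)}\big)^{1/2}+T|\theta-\theta_0|=T^{k/(k+2)}+T|\theta-\theta_0|.
\]
Apply \eqref{eq:twopoint} with $u$ a small multiple of $T^{-k/(k+2)}$. The term $Tu^2$ is small because $k\ge2$.

(c) If a linear functional annihilates all derivatives of $\varphi_{\theta_0}$ of positive order at one point, then by analyticity it is constant on $\varphi_{\theta_0}(M)$. So at each point finitely many derivatives form a basis of $\cN$, and they remain a basis nearby. Expand the signal in these local bases and glue with a finite partition of unity.
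\end{proof}

The construction in (c) gives $k=2$ whenever the first and second derivatives of $\varphi_{\theta_0}$ span $\cN$ at every point. This holds for every hypersurface whose second fundamental form is nowhere zero.

\begin{lemma}\label{lem:two}
Let $D$ be a real differential operator of order at most two. For $t\ge1$ and every smooth Hermitian $F$, we have $|\langle DF\rangle_t|\lesssim\|F\|_t$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. Put $|F|_t=\|F\|_t+\eta\|F\|_{C^2}$ and $\bar t=\min(t,1)$. For $b=0,1,2$, let $\mu_b$ be the least constant such that
\[
|\langle V_\alpha F\rangle_t|\le\mu_b\,\bar t^{\,-b/2}|F|_t\qquad\text{for all }|\alpha|\le b,\ t>0\text{ and Hermitian }F.
\]
These constants are finite because $\eta>0$, and $\mu_0\le1$. Every operator of order at most $b$ has the form $F\mapsto\sum_{|\alpha|\le b}V_\alpha(c_\alpha F)$, so it obeys the same bound with $C\mu_b$. It suffices to bound $\mu_2$ independently of $\eta$ and the protocol.

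Let $|\alpha|=b\in\{1,2\}$, $F_r=\cP_{r,t}F$ and $\tau=\lambda\bar t$, where $0<\lambda\le1/2$. By \eqref{eq:energy} and \eqref{eq:reg}, for $r\in[t-\tau,t]$,
\begin{equation}\label{eq:short}
|F_r|_r\lesssim|F|_t,\qquad\sum_j\int_{t-\tau}^t|V_jF_r|_r\,dr\lesssim\sqrt\tau\,|F|_t.
\end{equation}
By \eqref{eq:ito},
\[
\langle V_\alpha F\rangle_t=\langle V_\alpha F_s\rangle_s+\int_s^t\langle[L,V_\alpha]F_r\rangle_r\,dr-\sum_i\int_s^t\big\langle\ii\big[\tilde H_i,[V_\alpha,\varphi_i]F_r\big]\big\rangle_r\,dr.
\]
Average over $s\in[t-\tau,t]$, where $\bar s\ge\bar t/2$, and apply \eqref{eq:short} to each term.
\begin{itemize}
\item Write $V_\alpha=V_{\alpha'}V_j$ with $|\alpha'|=b-1$. The first term is $O(\mu_{b-1}\lambda^{-1/2}\bar t^{\,-b/2}|F|_t)$.
\item The commutator $[L,V_\alpha]$ has order at most $b+1$ and annihilates constants. It therefore equals $\sum_jD_jV_j$ with $D_j$ of order at most $b$. The second term is $O(\mu_b\lambda^{1/2}\bar t^{\,-b/2}|F|_t)$.
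\item The operator $[V_\alpha,\varphi_i]$ has order at most one. The third term is $O(|F|_t)$.
\end{itemize}
Thus $\mu_b\le C(\lambda^{-1/2}\mu_{b-1}+\lambda^{1/2}\mu_b+1)$. Choosing $C\lambda^{1/2}\le1/2$ bounds $\mu_1$ and then $\mu_2$. Let $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:higher}
For a word $\alpha$ of length $b\ge1$,
\[
\int_0^T\|V_\alpha E_t\|_t^2\,dt\lesssim T^{(b-1)/(b+3)}.
\]
\end{lemma}

\begin{proof}
For times $0\le t_1\le\dots\le t_b$, put
\[
E_\alpha(\bm t)=V_{j_1}\cP_{t_1,t_2}V_{j_2}\cdots\cP_{t_{b-1},t_b}V_{j_b}E_{t_b}.
\]
This vanishes when $t_b\ge T$. Applying \eqref{eq:energy} $b$ times gives
\begin{equation}\label{eq:chaos}
\int_{t_1<\dots<t_b}\|E_\alpha(\bm t)\|_{t_1}^2\,d\bm t\le1.
\end{equation}
We need a bound on the diagonal. Let $d_b$ be the supremum of $\int_0^T\|E_\alpha(\bm t)\|_{t_1}^2\,dt_1$ over words of length $b$ and over fixed gaps $t_{l+1}-t_l\in[0,1]$. By \eqref{eq:reg}, $d_b\lesssim T$. We claim that, for $0<h\le1/b$,
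\begin{equation}\label{eq:recursion}
d_b\lesssim h^{1-b}+Th^4+h\,d_{b+1}.
\end{equation}

Times $t_1<bh$ contribute $O(h)$. For the others let $r=t_1-bh$ and $G(\bm t')=\cP_{r,t_1'}E_\alpha(\bm t')$. By \eqref{eq:energy},
\[
\|E_\alpha(\bm t)\|_{t_1}^2=\|G(\bm t)\|_r^2+\sum_j\int_r^{t_1}\|E_{j\alpha}(t_0,\bm t)\|_{t_0}^2\,dt_0.
\]
After integration over $t_1$, the last term is $O(h\,d_{b+1})$.

Differentiating $G$ in its $l$-th time argument replaces $V_{j_l}$ by $[\cK_{t_l},V_{j_l}]$. By \eqref{eq:reg}, mixed derivatives in two distinct arguments are thus bounded in $C^0$. For $\tau_l\in[0,h]$, let $S_l^-$ lower $t_1,\dots,t_l$ by $\tau_l$, and let $S_l^+$ raise $t_{l+1},\dots,t_b$ by $\tau_l$. Then
\[
G(\bm t)=G(S_l^-\bm t)+G(S_l^+\bm t)-G(S_l^-S_l^+\bm t)+O(h^2).
\]
Use this identity for each of the $b-1$ gaps. It expresses $G(\bm t)$, up to $O(h^2)$, as a signed sum of $3^{b-1}$ values $G(\bm t')$ with $t_1'\ge r$. In each of them the $l$-th gap has grown by $\tau_l$ or $2\tau_l$. Hence $(t_1,\bm\tau)\mapsto\bm t'$ is injective, with Jacobian at least one. Also $\|G(\bm t')\|_r\le\|E_\alpha(\bm t')\|_{t_1'}$ by \eqref{eq:energy}. Averaging over $\bm\tau\in[0,h]^{b-1}$ and using \eqref{eq:chaos} gives $\int\|G(\bm t)\|_r^2\,dt_1\lesssim h^{1-b}+Th^4$. This proves \eqref{eq:recursion}.

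Apply \eqref{eq:recursion} four times and use $d_{b+4}\lesssim T$. We get $d_b\lesssim h^{1-b}+Th^4$. Now take $h=T^{-1/(b+3)}$.
\end{proof}

\section{The Heisenberg Limit under Stochastic Evolution}

\begin{result}[Heisenberg criterion]\label{res:criterion}
Consider the model \eqref{eq:model}.
\begin{enumerate}
\item[(a)] Suppose that $\dim\cN_\theta$ is constant near $\theta_0$ and that $\cI$ is sufficiently small. If $\dot\varphi_{\theta_0}(x)\notin\cN$ for some $x$, then $\varepsilon(T)\asymp1/T$. Otherwise $T\varepsilon(T)\to\infty$.
\item[(b)] Suppose that $\varphi_\theta=\varphi+\theta v$ with $v\in\R^m$, and that the $V_j$ do not depend on $\theta$. Then, for every $\cI$,
\[
\lim_{T\to\infty}T\varepsilon(T)=\frac\pi\Delta,\qquad
\Delta=\min_{y\in\cN}\,(\lambda_{\max}-\lambda_{\min})\Big(\sum_i(v_i-y_i)H_i\Big),
\]
with the convention $\pi/0=\infty$.
\end{enumerate}
\end{result}

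\subsection{General signals}

The second claim in (a) is Result \ref{res:lower}(a). The bound $\varepsilon(T)\gtrsim1/T$ follows from \eqref{eq:reg}, \eqref{eq:derivative} and \eqref{eq:twopoint}. It remains to give a protocol when $\dot\varphi_{\theta_0}(x_*)\notin\cN$. The part of the signal outside $\cN$ may average to zero, as it does for a circle whose plane tilts with $\theta$. We rectify it by feedback.

The affine hull of $\varphi_\theta(M)$ has constant dimension, so it varies smoothly. Choose a smooth family of affine functions $\ell_\theta$ that vanish on it, such that the linear part of $\ell_{\theta_0}$ is nonzero on $\dot\varphi_{\theta_0}(x_*)$. Put $g=\dot\ell_{\theta_0}$. Differentiating $\ell_\theta(\varphi_\theta(x_*))=0$ shows that $g(\varphi_{\theta_0}(x_*))\ne0$. For any guess $\vartheta\in\cI$,
\begin{equation}\label{eq:linear}
\ell_\vartheta(\bm\delta(t))=(\vartheta-\theta)\big(g(\bm\delta(t))+O(|\cI|)\big).
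\end{equation}
In all protocols, $c>0$ is a fixed coupling constant small enough for Lemma \ref{lem:reshape}. The constants $\tau$ and $z$ below are fixed in the analysis.

\begin{protocol}[One stage of rectified estimation]\label{pro:rectify}
Given a guess $\vartheta$, prepare a pointer and run $R$ cycles of the following two steps.
\begin{enumerate}
\item For time $\tau$, run a Ramsey experiment on a fresh qubit. Its outcome $\sigma=\pm1$ has conditional mean $\sin(c\int g(\bm\delta)\,dt)$.
\item For time $\tau$, apply $c\sigma q\,\ell_\vartheta(\bm\delta(t))$ to the pointer.
\end{enumerate}
Read $Y$ and return $\vartheta'=\vartheta-Y/(zR)$, clipped to $\cI$.
\end{protocol}

\paragraph{Analysis of Protocol \ref{pro:rectify}.}
Let $Z_r=c\sigma\int g(\bm\delta)\,dt$, with the integral taken over the second step of cycle $r$. Let $z(\theta)$ be its mean when $X$ has its stationary law $\pi_\theta$. Continuity of paths gives, as $\tau\to0$,
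\[
z(\theta_0)=c^2\tau^2\Big(\int g(\varphi_{\theta_0})^2\,d\pi_{\theta_0}+o(1)\Big).
\]
The integral is positive because $\pi_{\theta_0}$ has full support. Fix $\tau$ so that $z:=z(\theta_0)>0$.

The function $z(\theta)$ is continuous. Exponential mixing gives $\E(R^{-1}\sum_rZ_r-z(\theta))^2\lesssim1/R$ from every starting point. By \eqref{eq:linear}, Lemma \ref{lem:pointer} applies with constant $\xi$ and
\[
a=(\vartheta-\theta)\Big(\sum_rZ_r+O(R|\cI|)\Big).
\]
For small $\cI$ and all $R$ above a constant $R_0$, we obtain
\[
\E[(\vartheta'-\theta)^2\mid\text{past}]\le\tfrac18(\vartheta-\theta)^2+C/R^2.
\]
Run stages with $R=2^lR_0$ for as long as time permits. The mean squared error after stage $l$ is $O(4^{-l})$, and the last stage has $2^l\asymp T$. This proves (a).\hfill$\square$

\subsection{The optimal constant}

\begin{proof}[Proof of Result \ref{res:criterion}(b)]
If $\Delta=0$, then $v\in\cN$ and Result \ref{res:lower}(a) applies. Assume $\Delta>0$.

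For the upper bound we use the duality of \cite{ZZPJ}. By the minimax theorem there are states $\rho_\pm$ such that the functional $y\mapsto\tr[(\rho_+-\rho_-)\sum_iy_iH_i]$ vanishes on $\cN$ and equals $\Delta$ at $v$. Couple a pointer through
\[
\Lambda(O)=\tfrac{1+q}2\tr(\rho_+O)+\tfrac{1-q}2\tr(\rho_-O).
\]
Lemma \ref{lem:pointer} applies with constant $\xi$, and with $a$ equal to $T\Delta\theta/2$ plus a known constant. Hence $\varepsilon(T)\le\pi/(\Delta T)$.

For the lower bound, let $y$ attain the minimum and put $v_\perp=v-y$. Write $\theta=\theta_0+u/T$ with $|u|\le R$, and clip the estimate $\hat u$ to $[-R,R]$. Consider the models
\[
\varphi+\theta_0v+(u/T)v_\perp+sy,\qquad s\text{ between }0\text{ and }u/T.
\]
The derivative in $s$ lies in $\cN$, so \eqref{eq:littleo} applies, uniformly in $|u|\le R$. The laws of $\hat u$ at the two ends therefore differ by $o(1)$ in total variation. It suffices to bound the risk in the model with $s=0$, which is defined for all $u\in\R$.

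We now follow the bandwidth argument of \cite{GDWB}. Fix the noise path. Up to a phase, the final state $\psi(u)$ extends to an entire function with $\|\psi(u)\|\le e^{\Delta|\operatorname{Im}u|/2}$. Let $f$ be a Schwartz function with $\|f\|_2=1$ and Fourier support in $[-\eta,\eta]$. Refine the final measurement to an orthonormal basis $\{\ket a\}$, with estimates $\hat u_a$. By the Paley--Wiener theorem, $f_a(u)=f(u)\langle a|\psi(u)\rangle$ has Fourier support in an interval of length $\Delta+2\eta$. Wirtinger's inequality on that interval gives
\[
\int(u-\hat u_a)^2|f_a(u)|^2\,du\ge\frac{\pi^2}{(\Delta+2\eta)^2}\int|f_a(u)|^2\,du.
\]
Sum over $a$ and average over the noise. The Bayes risk for the prior $|f|^2$ is at least $\pi^2/(\Delta+2\eta)^2$. The region $|u|>R$ contributes at most $4\int_{|u|>R}u^2|f|^2$. Let $T\to\infty$, then $R\to\infty$, and finally $\eta\to0$.
\end{proof}

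\begin{remark}[Restarts]
The protocols of \cite{KR} restart the SDE for each run and keep only classical data between runs. The criterion (a) is unchanged in that setting, with $T$ the total time. To see this, write $p'$ as the expectation of the event's indicator times the sum of the conditional scores of the runs. A run of length $t\le\tau$ has Fisher information at most $4\E\|\dot\psi_t\|^2\le C_\tau t$. The scores are martingale differences, so these runs contribute at most $\sqrt{C_\tau T}$. By \eqref{eq:littleo}, the longer runs contribute at most $\eta(\tau)T+CT|\theta-\theta_0|$, where $\eta(\tau)\to0$ as $\tau\to\infty$. So \eqref{eq:littleo} still holds.
\end{remark}

\section{AC Sensing under Stochastic Evolution}

We now estimate the amplitude $\theta\in\cI\subset(0,\infty)$ of a field with a noisy phase. In both models below, the signal lies in the noise span.

\subsection{Several harmonics with a Brownian phase}

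\begin{result}\label{res:harmonics}
Let $X$ be standard Brownian motion on the circle, and let $\varphi_\theta(x)=\theta(\cos lx,\sin lx)_{l=1}^J$. Then
\[
T^{-J/(J+1)}\lesssim\varepsilon(T)\lesssim T^{-(J+1)/(J+3)}.
\]
\end{result}

The lower bound is Result \ref{res:lower}(b) with $k=2J$ and $A=\theta_0^{-1}\big(1-\prod_{l=1}^J(1+l^{-2}\partial_x^2)\big)$. For the upper bound define the unnormalized vectors
\[
\ket{f(x)}=\sum_{l=0}^J\binom Jle^{\ii lx}\ket l,\qquad
\ket{g(x)}=\sum_{l=0}^J(-1)^le^{\ii lx}\ket l.
\]
They satisfy $\langle g(y)|f(x)\rangle=(1-e^{\ii(x-y)})^J$. Given a guess $\vartheta\in\cI$, put
\[
\ket{f_t}=\theta\ket{f(X_t)}+(\vartheta-\theta)\ket0,\qquad\ket{g_t}=\ket{g(X_t)}.
\]
Both $\ket{f_t}$ and $\theta(I-\ket{g_t}\bra{g_t})$ are known affine functions of $\bm\delta(t)$. For nearby times $s$ and $t$, the vector $\ket{f_s}$ is almost an eigenvector of the latter operator, with eigenvalue $\theta$. We let the field itself prepare this vector.

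\begin{protocol}[Heralded sensing]\label{pro:herald}
Set $h=T^{-1/(J+3)}$. Spend time $T/2$ on a pilot estimate $\vartheta$. Then prepare a pointer and run $R=\lfloor T/(4h)\rfloor$ cycles of the following two steps.
\begin{enumerate}
\item Prepare a fresh register in a state $\ket\varnothing$ orthogonal to $\ket0,\dots,\ket J$. Apply $c(\ket{f_t}\bra\varnothing+\ket\varnothing\bra{f_t})$ for time $h$. Measure whether the register has left $\ket\varnothing$.
\item If it has, apply $cq\,\theta(I-\ket{g_t}\bra{g_t})$ for time $h$. Otherwise wait for time $h$.
\end{enumerate}
Let $K$ count the successes in step 1. Read $Y$ and return $(Y+B)/(chK)$, with the known offset $B$ defined below. If $K=0$, return $\vartheta$.
\end{protocol}

\paragraph{Analysis of Protocol \ref{pro:herald}.}
For the pilot, repeatedly drive a fresh qubit by $c(\theta e^{\ii X_t}\ket1\bra0+\text{h.c.})$ for a small fixed time $\tau$. The outcomes are i.i.d., because their conditional laws depend only on increments of $X$. The excitation probability is a known function of $\theta$ with derivative $2c^2\theta\tau^2(1+o(1))>0$. By Hoeffding's inequality, inverting the observed frequency gives $|\vartheta-\theta|\le h^{J/2+1}$ except with probability $2e^{-\Omega(1/h)}$. Condition on such a $\vartheta$.

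Consider one cycle. Let $\omega$ be the oscillation of the lifted phase $X$ during it, and put $\beta=\omega^J+h^{J/2}$. Then $\E\beta^p\lesssim h^{pJ/2}$ for each fixed $p$. During step 1 the amplitude of $\ket\varnothing$ is $a(s)=1+O(h^2)$. At the end of that step, the component orthogonal to $\ket\varnothing$ is exactly
\[
v=-\ii c\int a(s)\ket{f_s}\,ds.
\]
Since $\langle0|f_s\rangle=\vartheta$, the success probability is $\|v\|^2\asymp h^2$ on every path.

In step 2, factor out the phase $e^{-\ii qc\theta h}$. What remains is the solution of $\partial_tv_t=\ii qc\theta\ket{g_t}\langle g_t|v_t\rangle$ started from $v$. Put $u_t=\int(1-e^{\ii(X_s-X_t)})^J\,ds$, integrated over step 1, so that $|u_t|\le h\beta$. Then $\langle g_t|v\rangle=-\ii c\theta u_t+O(h^2\beta)$. Gr\"onwall's inequality gives $\|v_t-v\|\lesssim h^2\beta$, and hence
\begin{equation}\label{eq:overlap}
\langle g_t|v_t\rangle=-\ii c\theta u_t+O(h^2\beta),
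\end{equation}
uniformly in $q$.

Let $\xi_r(q)$ be the final value of $v_t/\|v\|$ in a successful cycle $r$, and let $\xi_r=\ket\varnothing$ otherwise. Put $b_r=-\ii\langle\xi_r|\xi_r'\rangle$. On success, Duhamel's formula and \eqref{eq:overlap} give
\[
\|\xi_r'\|\lesssim h\beta,\qquad
b_r=\frac{c\theta}{\|v\|^2}\int|\langle g_t|v_t\rangle|^2\,dt\lesssim h\beta^2.
\]
Define the known number $\bar b=c^3\,\E\int|u_t|^2dt=O(h^{J+3})$, with the integral taken over step 2. Weighting by the success probability, we obtain
\[
\E\|\xi_r'\|^2\lesssim h^{J+4},\qquad\E b_r^2\lesssim h^{2J+4},\qquad
\E b_r=\theta^3\bar b+O(h^{J+4})=\vartheta^3\bar b+O(h^{J+4}).
\]

A shift of $X$ acts on $\ket{f_t}$ and $\ket{g_t}$ by the same diagonal unitary. For fixed $q$, the pairs consisting of $b_r$ and the success indicator are therefore i.i.d. Set $B=R\vartheta^3\bar b$ and $\xi=e^{-\ii qB}\bigotimes_r\xi_r$. Since $R\asymp h^{-J-4}$,
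\[
\E\|\xi'\|^2\le\sum_r\E\|\xi_r'\|^2+\E\Big(\sum_rb_r-B\Big)^2\lesssim1.
\]
Lemma \ref{lem:pointer}, with $a=c\theta hK-B$, gives $\E(Y+B-c\theta hK)^2\lesssim1$. By a Chernoff bound, $K\gtrsim Rh^2\asymp h^{-J-2}$ except with superpolynomially small probability. The clipped estimate thus has error $O(h^{J+1})$, which proves Result \ref{res:harmonics}.\hfill$\square$

\subsection{A rotating field with a wandering frequency}

Our last model is the single-qubit SEH
\[
H(t)=\theta(\cos\phi_t\,\sigma_x+\sin\phi_t\,\sigma_y),
\]
with $\phi_0$ uniform and independent of $W$. Fix a carrier frequency $\omega_0$ and an integer $\nu\ge0$. For $\nu=0$ let $d\phi=\omega_0\,dt+dW$. For $\nu\ge1$ let $\zeta(0)=0$ and
\[
d\phi=(\omega_0+\zeta_1)\,dt,\qquad
d\zeta_l=(\zeta_{l+1}-\zeta_l)\,dt\quad(l<\nu),\qquad
d\zeta_\nu=-\zeta_\nu\,dt+dW.
\]
The case $\nu=1$ is an Ornstein--Uhlenbeck frequency. For $\nu\ge1$ the SDE is degenerate, so Result \ref{res:lower} does not apply. We define $\varepsilon(T)$ as before.

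\begin{result}\label{res:ladder}
For every integer $\nu\ge0$,
\[
\varepsilon(T)\asymp T^{-(2\nu+1)/(2\nu+2)}.
\]
\end{result}

Both halves of the proof use the time scale $h=T^{-1/(2\nu+2)}$.

\begin{proof}[Proof of the lower bound]
Purify the protocol as in Section 3. Let $\E_t$ denote expectation given $\phi_0$ and the noise up to time $t$. Put
\[
\hat E=U_T^\dagger EU_T,\qquad
\hat H_t=U_t^\dagger H_tU_t,\qquad
\hat H_t'=U_t^\dagger(\partial_\phi H_t)U_t,
\]
and define $D_t=\ii[\hat H_t',\hat E]$ and $S_t=\int_t^TD_r\,dr$. Thus $D_t$ is the functional derivative of $\hat E$ with respect to $\phi_t$, and $\|D_t\|\le2\theta$.

Shift the whole phase path by a constant. This leaves $\E\hat E$ unchanged, since $\phi_0$ is uniform. Because $\partial_\phi^2H_t=-H_t$, the second derivative of $\hat E$ under this shift is
\[
-\int_0^T\ii[\hat H_t,\hat E]\,dt+2\int_0^T\ii[\hat H_t',S_t]\,dt,
\]
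and its expectation vanishes. The first integral equals $\theta\,\partial_\theta\hat E$. The operator $\hat H_t'$ is adapted and has norm $\theta$. Therefore
\begin{equation}\label{eq:rotating}
|p'(\theta)|\le4\int_0^T\E\|\E_tS_t\psi_0\|\,dt.
\end{equation}

We have $\phi_t=\phi_0+\omega_0t+\int_0^t\mathsf k(t-s)\,dW_s$, where $\mathsf k$ has Laplace transform $z^{-1}(1+z)^{-\nu}$. The Malliavin derivative of $\hat E$ is thus $Z_t=\int_t^T\mathsf k(r-t)D_r\,dr$, with $Z_t=0$ after $T$. The Clark--Ocone formula gives
\[
\int_0^T\E\|\E_tZ_t\psi_0\|^2\,dt\le\E\|\hat E\psi_0\|^2\le1.
\]
Let $\mu$ be the signed measure on $[0,\infty)$ with Laplace transform
\[
\Big(\frac{1+z}{1+hz}\Big)^\nu=h^{-\nu}\Big(1-\frac{1-h}{1+hz}\Big)^\nu.
\]
Its total variation is at most $(2/h)^\nu$. The convolution $\mathsf k*\mu$ is the distribution function of a sum of $\nu$ independent exponential variables of mean $h$. Hence $\|1-\mathsf k*\mu\|_{L^1(0,\infty)}=\nu h$, and
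\[
\Big\|S_t-\int Z_{t+s}\,\mu(ds)\Big\|\le2\theta\nu h.
\]
Insert this into \eqref{eq:rotating} and use $\E_t=\E_t\E_{t+s}$. We get
\[
|p'(\theta)|\le4(2/h)^\nu\sqrt T+8\theta\nu hT\lesssim T^{(2\nu+1)/(2\nu+2)}.
\]
Now apply \eqref{eq:twopoint}.
\end{proof}

For the upper bound we accumulate a Stark phase proportional to $|\bm\delta(t)|^2=\theta^2$, with a response that is flat in the frequency of the field. Choose a smooth probability density $\rho$ supported in $1\le|\omega|\le2$ such that
\[
\kappa:=\int\frac{\rho(\omega)}\omega\,d\omega\ne0,\qquad
\int\frac{\rho(\omega)}{\omega^{2l+1}}\,d\omega=0\quad(1\le l\le\nu).
\]
These conditions involve only the odd part of $\rho$, and they can be met by linear independence of the powers. Adding a large even part and normalizing gives a density. Put $f_t(\omega)=e^{\ii\omega t/h}\sqrt{\rho(\omega)}$.

\begin{protocol}[Flat Stark sensing]\label{pro:stark}
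Prepare a pointer and two bosonic fields over $L^2(\R)$ in the vacuum.
\begin{enumerate}
\item For time $T$ apply
\[
c\sqrt{2+q}\,\sum_{i=1}^2\delta_i(t)\,\Pi_{i,t}\big(a_i(f_t)+a_i^\dagger(f_t)\big)\Pi_{i,t},
\]
where $\Pi_{i,t}$ projects onto at most $6\nu+6$ quanta in the mode $f_t$ of field $i$.
\item Read $Y$ and estimate $\theta^2$ by $-Y/(c^2\kappa hT)$. Clip and take the square root.
\end{enumerate}
\end{protocol}

\paragraph{Analysis of Protocol \ref{pro:stark}.}
The couplings are bounded independently of $T$, so Lemma \ref{lem:reshape} applies. First omit the projectors. Let $\gamma(s)=\int\rho(\omega)e^{-\ii\omega s}d\omega$, a Schwartz function, and set
\[
Q=\iint_{0<s<t<T}\gamma\Big(\frac{t-s}h\Big)\,\bm\delta(t)\cdot\bm\delta(s)\,ds\,dt.
\]
Linearly driven fields remain in coherent states. For pointer position $q$, their final state is
\[
e^{-\ii c^2(2+q)\operatorname{Im}Q}\,\ket{c\sqrt{2+q}\,\alpha},\qquad
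\alpha_i=-\ii\int_0^T\delta_i(t)f_t\,dt,\qquad\|\alpha\|^2=2\operatorname{Re}Q.
\]
Lemma \ref{lem:pointer} gives
\begin{equation}\label{eq:stark}
\E(Y-c^2\operatorname{Im}Q)^2\lesssim1+\E\operatorname{Re}Q.
\end{equation}

Let $\bm g=\bm\delta\,1_{[0,T]}$, and let $\Gamma(y)=\int_0^\infty\gamma(s)\cos(ys)\,ds$, which is bounded. By Plancherel's theorem, $Q=\frac h{2\pi}\int\Gamma(h\omega)|\hat{\bm g}(\omega)|^2d\omega$. For $|y|\le1/2$, the moment conditions give
\[
\Gamma(y)=-\ii\int\frac{\omega\rho(\omega)}{\omega^2-y^2}\,d\omega=-\ii\kappa+O(y^{2\nu+2}).
\]
Write $\nabla_s\bm g(t)=\bm g(t+s)-\bm g(t)$. Since $\|\bm g\|_2^2=\theta^2T$,
\[
|Q+\ii\kappa h\theta^2T|\lesssim h\int\min(1,|h\omega|^{2\nu+2})|\hat{\bm g}|^2\,d\omega
\lesssim\int_0^h\|\nabla_s^{\nu+1}\bm g\|_2^2\,ds.
\]
The last step uses $h^{-1}\int_0^h|e^{\ii\omega s}-1|^{2\nu+2}ds\gtrsim\min(1,|h\omega|^{2\nu+2})$.

The $\nu$-th derivative of $e^{\ii\phi_t}$ is $e^{\ii\phi_t}$ times a polynomial in $\zeta_1,\dots,\zeta_\nu$. These Gaussian variables have bounded variances, so by It\^o's formula its increments over time $s\le1$ are $O(\sqrt s)$ in $L^4$. Thus $\nabla_s^{\nu+1}\bm\delta(t)=O(s^{\nu+1/2})$ in $L^4$, uniformly in $t$. The two ends of $[0,T]$ add $O(s)$ to $\|\nabla_s^{\nu+1}\bm g\|_2^2$. By Minkowski's inequality,
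\[
\big(\E|Q+\ii\kappa h\theta^2T|^2\big)^{1/2}\lesssim Th^{2\nu+2}+h^2\lesssim1.
\]
With \eqref{eq:stark}, this gives error $O(1/(hT))$ for $\theta^2$, and hence for $\theta$. This is the claimed rate.

It remains to restore the projectors. At time $t$, the coherent amplitude in the mode $f_t$ of field $i$ is at most $C\int_0^t|\gamma((t-s)/h)|\,ds=O(h)$, on every path. By Duhamel's formula, the projectors change the final state by $O(Th^{6\nu+6})=O(T^{-2})$ in norm. The mean squared error of the clipped estimate therefore changes by $O(T^{-2})$. This proves Result \ref{res:ladder}.\hfill$\square$

\appendix
\section{Facts on Stochastic Processes}\label{app}

\paragraph{Elliptic diffusions.}
We use the following standard facts about \eqref{eq:model}, all uniform in $\theta\in\cI$; see \cite{IW,EL}. For integers $l\ge0$ and $0<t\le1$,
\[
\|e^{tL}f\|_{C^l}\le C_l\|f\|_{C^l},\qquad\|e^{tL}f\|_{C^{l+1}}\le C_lt^{-1/2}\|f\|_{C^l}.
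\]
For each $t>0$ the transition density is strictly positive, and jointly continuous in $\theta$ and its endpoints. Doeblin's theorem then gives a stationary law with full support, continuous in $\theta$, and uniform exponential mixing.

These $C^l$ bounds, and the interpolation inequality used for Result \ref{res:lower}(a), extend to vector-valued and operator-valued functions by testing against unit vectors. This is why no constant depends on the ancilla dimension.

\paragraph{The Clark--Ocone formula.}
Let $\Phi$ be a Wiener functional on $[0,T]$ in the Malliavin--Sobolev space $\mathbb D^{1,2}$, with Malliavin derivative $Z_t$. Then $\Phi=\E\Phi+\int_0^T\E_tZ_t\,dW_t$ \cite{N}. We apply this to the coordinates of $\hat E\psi_0$, conditionally on $\phi_0$. They are smooth functions of the noise path with bounded derivatives.

\end{document}
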